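# MIXING VERSUS SELECTING AMONG COMPETING PREDICTORS: THE SHARP CONSTANT 4/π

Claude

*Autonomous unpublished manuscript*

**Abstract:** For two known normal densities, Yang (2003) found numerically that every selection rule has, under one of the two models, more than 1.27 times the risk of mixing by likelihood weights. We ask whether this gain depends on normality or on there being only two models. It depends on neither. Consider $K$ known regression functions, one of them true, that differ only in which of $K$ conditionally i.i.d. predictors they use. For every $K\ge2$, every sample size and every known error density, the minimax squared $L_2$ risk of selection exceeds $4/\pi=1.273\ldots$ times the risk of mixing. The constant is sharp for each $K$, and it is the large-sample limit whenever the log-likelihood ratio is non-lattice.

If the design distribution is known, the same gain is available over any selection criterion applied alike to all candidates, with no knowledge of the error distribution. As a by-product, the classical factor 2 between the error probabilities of posterior sampling and maximum likelihood decoding is replaced by the sharp factor $\pi/2$ for i.i.d. random codes.

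*Key words and phrases:* ARM, likelihood decoder, model averaging, model selection, slippage problem.

## 1. Introduction

Several theoretical reasons are known for combining models instead of selecting one. When the truth lies outside a list of $K$ candidates, selection can have an excess risk of order $\sqrt{(\log K)/n}$, whereas mixing achieves $(\log K)/n$ (Juditsky, Rigollet and Tsybakov (2008)). For least squares estimators, Peng and Yang (2022), G. Cui and Yang (2026) and B. Cui and Yang (2026) compare the oracle risks of selection and averaging. Chen, Klusowski and Tan (2023) show that a form of stacking dominates AIC and BIC for nested Gaussian models whose dimensions differ by at least three. In these works, combining helps by improving the approximation or by shrinking estimated coefficients.

Proposition 1 of Yang (2003) isolates a different effect. There are two normal densities, both are fully specified, and one is correct. The only uncertainty is about which one it is. Even so, the likelihood weights used in ARM (adaptive regression by mixing, Yang (2001)) beat the best test by a factor of more than 1.27 at all sample sizes. The number was obtained by numerical evaluation of a normal integral. It is natural to ask whether it belongs to that integral or to the comparison of selecting and mixing itself.

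Two known results bear on the question. First, in the normal case the risk ratio tends to $4/\pi$ as the noise vanishes. This can be read from expansions for one-dimensional Gaussian channels (Alvarado, Brännström, Agrell and Koch (2014)), so the value of that limit is not new. Second, the inequality of Cover and Hart (1967) applies to all distributions. For $K$ equally likely, equidistant candidates with smallest error probability $e$, it bounds the ratio of average risks below by
$$\Big(1-\frac{Ke}{2(K-1)}\Big)^{-1}. \tag{1}$$
This tends to 1 as $e\to0$, so it guarantees no fixed gain. In coding theory the corresponding statement is that sampling from the posterior at most doubles the error probability (see Liu, Cuff and Verdú (2017)).

We show that the constant $4/\pi$ holds non-asymptotically whenever the models compete through conditionally i.i.d. predictors, whatever the number of models and the error density. To our knowledge, no such distribution-free constant above 1 was available. The proof does not evaluate the risk of the likelihood weights. We construct another mixing rule, based on three $p$-values, whose conditional risk can be computed exactly. The likelihood weights are Bayes and so do at least as well.

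Section 2 describes the setting and Section 3 gives the main results. Section 4 examines the role of the symmetry assumption. Section 5 contains concluding remarks, and the proofs are in Section 6.

## 2. Problem Setup

Let $(Y_i,\mathbf X_i)$, $1\le i\le n$, be i.i.d. copies of $(Y,\mathbf X)$, where $\mathbf X=(X_0,X_1,\ldots,X_K)$ and $K\ge2$. The component $X_0$, which may be a vector or absent, is shared by all models. The competing predictors $X_1,\ldots,X_K$ are i.i.d. given $X_0$. Model $k$ states that
$$Y=f_k(\mathbf X)+\varepsilon,\qquad f_k(\mathbf x)=h(x_0,x_k), \tag{2}$$
where $\varepsilon$ is independent of $\mathbf X$ and has the same distribution in all models. The function $h$ is known and square integrable, and $v=E\,\mathrm{Var}(h(X_0,X_1)\mid X_0)>0$. For example, two linear models that share some predictors and disagree about one more have this pattern.

A *mixing rule* is a data-dependent, possibly randomized, probability vector $w$. It estimates the regression function by $\sum_jw_jf_j$. A *selection rule* $\hat k$ is the case $w=e_{\hat k}$, where $e_1,\ldots,e_K$ are the unit vectors. Given $X_0$, the variables $f_j(\mathbf X)$ are uncorrelated with a common mean and variance. Hence
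$$\int\Big(\sum_jw_jf_j-f_k\Big)^2dP_{\mathbf X}=v\,|w-e_k|^2,$$
where $|\cdot|$ is the Euclidean norm. The factor $v$ cancels from all comparisons, so we write the risk under model $k$ as
$$R_k(w)=E_k|w-e_k|^2,\qquad R_k(\hat k)=2P_k(\hat k\ne k).$$

Only the following features of (2) will be used. All sample spaces are standard Borel.

**Condition 1:** The data consist of blocks $Z_0,Z_1,\ldots,Z_K$. There are a distribution $P$ and a conditional distribution $Q$, neither depending on $k$, such that under model $k$ the pair $(Z_0,Z_k)$ has distribution $P$ and, given this pair, the other $K-1$ blocks are i.i.d. from $Q(\cdot\mid Z_0)$.

**Condition 2:** $P(dz_0,dz)=\ell(z_0,z)\,P_0(dz_0)\,Q(dz\mid z_0)$ for some function $\ell\ge0$, where $P_0$ is the distribution of $Z_0$.

These conditions describe a slippage problem (Karlin and Truax (1960)) conditionally on $Z_0$. In (2), take $Z_0=(Y_i,X_{i0})_{i\le n}$ and $Z_k=(X_{ik})_{i\le n}$. Then Condition 1 holds, and $Q$ is determined by the design distribution alone. If $\varepsilon$ has a density $g$, Condition 2 holds as well, with $\ell(Z_0,Z_k)$ equal to $\prod_ig(Y_i-f_k(\mathbf X_i))$ times a function of $Z_0$.

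Under Condition 2, put
$$L_k=\ell(Z_0,Z_k),\qquad W_k=\frac{L_k}{\sum_jL_j}.$$
These are the ARM weights with equal initial weights. As in Proposition 1 of Yang (2003), no data splitting is needed because there are no parameters to fit. Let $\hat k_{ML}$ maximize $L_k$. Ties are always broken uniformly at random.

## 3. Selection Versus Mixing with Any Number of Models

### 3.1. A sharp bound for the likelihood weights

**Theorem 1.** *Assume Conditions 1 and 2. For every $K\ge2$ and every selection rule $\hat k$,*
$$\max_{1\le k\le K}\frac{R_k(\hat k)}{R_k(W)}>\frac4\pi .$$
*The left side is minimized by $\hat k_{ML}$. For that rule the ratio does not depend on $k$ and is at most 2.*

The next result shows that the bound is approached in every non-lattice problem with i.i.d. observations. Note that Conditions 1 and 2 are preserved under independent replication.

**Theorem 2.** *Suppose the data are $n$ independent replications of an experiment satisfying Conditions 1 and 2, with $P$ and $Q$ not depending on $n$ or $K$. For one replication, assume there is no $d>0$ such that, under model 1, $\log(L_1/L_2)\in d\mathbb Z$ almost surely on $\{L_1L_2>0\}$. Then there is $\gamma>0$ such that, uniformly over $2\le K\le e^{\gamma n}$,*
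$$\frac{R_k(\hat k_{ML})}{R_k(W)}\longrightarrow\frac4\pi\qquad\text{as }n\to\infty .$$

**Remarks.**

1. In (2), mixing removes more than $1-\pi/4\approx21.5\%$ of the minimax risk of selection. The error density need not be symmetric or unimodal.
2. The non-lattice condition holds in (2) for normal and for double-exponential errors, since the log-likelihood ratio then has a continuous component. So $4/\pi$ cannot be improved for any $K$.
3. A part of $X_0$ that does not enter $h$ need not be observed, because neither $W$ nor $\hat k_{ML}$ uses it. Thus standard jointly normal predictors with a common correlation in $[0,1)$ are covered.
4. Let $Z_0$ be constant, let $Z_k$ be $N(\beta/\sqrt2,1)$ under model $k$, and let the other blocks be $N(0,1)$. The likelihood ratios have the same joint distribution as in any normal location problem with identity covariance and $K$ means at common distance $\beta$. So Theorem 1 covers fixed-design Gaussian regression with equidistant candidates. The case $K=2$ gives the bound in Proposition 1 of Yang (2003).

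### 3.2. Improving on an arbitrary criterion

The weights $W$ require the error density. Suppose instead that one selects the minimizer $\hat k_c$ of $c(Z_0,Z_k)$, where $c$ is any real measurable function. Examples are the residual sum of squares, the sum of absolute residuals, and a cross-validation score. The following algorithm turns $c$ into a mixing rule. For $a,b\in[0,1]$ not both zero, define
$$\eta(a,b)=\frac{\sqrt2\,a^2b^2}{\sqrt{(1+a^2)(1+b^2)}},\qquad \psi(a,b)=\frac{b^2}{a^2+b^2}-\eta(a,b).$$

**Algorithm 1**

- *Step* 1. Let $F$ be the distribution function of $c(Z_0,Z')$ when $Z_0$ is held fixed and $Z'\sim Q(\cdot\mid Z_0)$. With $c_j=c(Z_0,Z_j)$ and independent uniform variables $\xi_j$ on $(0,1)$, compute
$$U_j=F(c_j-)+\xi_j\{F(c_j)-F(c_j-)\}.$$
- *Step* 2. Let $i$ and $j$ index the two smallest of $U_1,\ldots,U_K$. Let $T$ be the third smallest value, with $T=1$ if $K=2$.
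- *Step* 3. Set $\tilde w_i=\psi(U_i/T,U_j/T)$ and $\tilde w_j=\psi(U_j/T,U_i/T)$. Set the other coordinates of $\tilde w$ to zero.
- *Step* 4. Let $\hat w$ be the Euclidean projection of $\tilde w$ onto the set of probability vectors.

The $U_j$ are $p$-values of the conditional randomization type (Candès, Fan, Janson and Lv (2018)). Step 3 weights the two leaders by their inverse squared $p$-values. It then lowers both weights, by more when a third model is close behind.

**Theorem 3.** *Assume Condition 1. For every $K\ge2$, every criterion $c$ and every $k$,*
$$R_k(\hat w)\le\frac\pi4\,R_k(\hat k_c).$$
*The inequality is strict unless $R_k(\hat k_c)=0$.*

**Remarks.**

1. The algorithm uses $Q$ but not $P$. For example, in (2) with a known design distribution, a single mixing rule improves on least squares selection by the factor $\pi/4$ simultaneously for all error distributions.
2. No mixing rule can have a better constant in general. To see this, take $c=-\ell$, recall that $W$ minimizes the average risk, and apply Theorem 2.

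### 3.3. Two consequences

Draw $K$ codewords independently from any input distribution, and send a uniformly chosen one through a channel that has a transition density. The *likelihood decoder* picks a codeword with probability proportional to its likelihood (Yassaee, Aref and Gohari (2013)). It is known to achieve the random coding exponent (Scarlett, Martinez and Guillén i Fàbregas (2015)) and, as noted above, to lose at most a factor 2.

**Corollary 1.** *Averaged over the random codebook, the error probability of the likelihood decoder is less than $\pi/2$ times that of the maximum likelihood decoder. For each $K\ge2$, no smaller constant works for all channels and input distributions.*

**Corollary 2.** *If $L_1,\ldots,L_K$ are i.i.d., nonnegative and integrable, then, with $0/0=0$,*
$$E\Big(\sum_jL_j-\frac{\sum_jL_j^2}{\sum_jL_j}\Big)\le\frac\pi2\,E\Big(\sum_jL_j-\max_jL_j\Big).$$
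*The constant is the best possible for each $K\ge2$.*

## 4. The Role of Symmetry

### 4.1. Exchangeability is not enough

Conditional independence of the predictors cannot be weakened to exchangeability in Theorem 1.

**Example 1.** Let $n=1$, let $X_1$ be uniform on $\{-1,1\}$, let $X_2=-X_1$, and let $f_k(\mathbf x)=x_k$. For $0<\lambda<1$, let $g$ be proportional to $\lambda^{|j|}$ on $[2j-1,2j+1)$, $j\in\mathbb Z$. The two residuals always fall in adjacent intervals. The likelihood weights are therefore $1/(1+\lambda)$ and $\lambda/(1+\lambda)$ in some order. It follows that
$$R_k(\hat k_{ML})=\frac{2\lambda}{1+\lambda},\qquad R_k(W)=\frac{2\lambda}{(1+\lambda)^2}.$$
The ratio is $1+\lambda$. It attains (1) and can be arbitrarily close to 1.

### 4.2. Two arbitrary models

With two models, the constant returns without any symmetry if the initial weights may be chosen. Let the data have density $p_1$ or $p_2$, and for $t>0$ let
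$$W^t=\frac{(p_1,\ tp_2)}{p_1+tp_2}.$$
For any two distinct target functions, squared $L_2$ risk is again a fixed multiple of $R_k$.

**Proposition 1.** *If $p_1$ and $p_2$ are not mutually singular, there is $t>0$ such that every selection rule satisfies*
$$\max_{k=1,2}\frac{R_k(\hat k)}{R_k(W^t)}>\frac4\pi .$$

**Proposition 2.** *Let the two models be $N(0,1)$ and $N(\beta,1)$ with $\beta>0$, and put $\rho(\beta)=R_k(\hat k_{ML})/R_k(W^1)$. Then $\rho$ decreases strictly from 2 to $4/\pi$. Moreover, for every mixing rule $w$ there is a selection rule with $R_k(\hat k)\le\rho(\beta)R_k(w)$ for $k=1,2$.*

The first part of Proposition 2 confirms the numerical observations of Yang (2003). The second shows that Proposition 1 is sharp, even if all mixing rules are allowed. In this sense, widely separated normal distributions are the least favorable case for mixing among all non-singular pairs.

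## 5. Concluding Remarks

Uncertainty about which candidate is correct is by itself enough to give mixing a fixed proportional advantage. For conditionally i.i.d. competing predictors, that advantage is at least $4/\pi$ regardless of the number of models, the sample size and the error density.

The results have three limitations. One of the candidates must be true. For $K\ge3$ we rely on Condition 1, and the $L_2$ interpretation uses equidistant candidates, so nested and all-subset lists are not covered. Finally, $h$ must be known for $R_k$ to be the $L_2$ risk. When $h$ contains unknown parameters, Theorem 3 still applies to the weights, with $c$ equal to AIC for instance. The $L_2$ risk then also includes the error of estimating $h$, about which we make no claim.

It would be interesting to know whether the inequality $\sum_kR_k(\hat k_{ML})\ge(4/\pi)\sum_kR_k(W)$ holds for $K$ normal means at arbitrary distances. Our argument does not reach that case.

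## 6. Proofs

Theorem 1 is derived from Theorem 3, which we prove first.

**Proof of Theorem 3.** Fix $k$ and condition on $(Z_0,Z_k,\xi_k)$. Then $U_k=u$ is fixed. By Condition 1, the other $U_j$ are i.i.d. uniform on $(0,1)$, so the $U_j$ are almost surely distinct.

If $c_i<c_j$ then $U_i\le U_j$. A tie $c_i=c_j$ almost surely occurs only at an atom of $F$, where it is broken by the $\xi$'s. We may therefore take $\hat k_c$ to be the index of the smallest $U_j$.

Projection onto a closed convex set containing $e_k$ does not increase the distance to $e_k$. It thus suffices to show that, conditionally,
$$E|\tilde w-e_k|^2\le\frac\pi2\,P(\hat k_c\ne k), \tag{3}$$
with strict inequality for $u>0$. Both sides vanish if $u=0$, so assume $u>0$.

Let $V_1<V_2<\cdots<V_{K-1}$ be the ordered values of $U_j$, $j\ne k$, and put $V_K=1$. Write $r=a^2/(a^2+b^2)$ and $\eta=\eta(a,b)$, so that
$$\psi(a,b)=1-r-\eta,\qquad\psi(b,a)=r-\eta .$$
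We need the two constants
$$\alpha_1=\int_0^1\frac{b^2\,db}{\sqrt{1+b^2}}=\frac{\sqrt2-\log(1+\sqrt2)}2>0.2664,$$
$$\alpha_2=\int_0^1\frac{b^4\,db}{1+b^2}=\frac\pi4-\frac23<0.11874 .$$

*Case 1: $V_2\ge u$.* The true model is one of the two leaders, and $T=V_2$. Given $V_2$, the number $a=u/V_2\in(0,1]$ is fixed and $b=V_1/V_2$ is uniform on $(0,1)$. Selection errs when $b<a$, which has conditional probability $a$. The loss of $\tilde w$ is
$$(r+\eta)^2+(r-\eta)^2=2r^2+2\eta^2 .$$
Since $\int_0^\infty2r^2\,db=\pi a/2$, its conditional expectation equals
$$\frac\pi2a-\int_1^\infty2r^2\,db+\frac{4\alpha_2a^4}{1+a^2}. \tag{4}$$
Substitute $b=1/x$ and apply Jensen's inequality for the density $3x^2$ on $(0,1)$, under which $x^2$ has mean $3/5$. This gives
$$\int_1^\infty2r^2\,db=2a^4\int_0^1\frac{x^2\,dx}{(1+a^2x^2)^2}\ge\frac{2a^4}{3(1+3a^2/5)^2}\ge\frac{a^4}{2(1+a^2)} .$$
The last step uses $(1+3s/5)^2\le\frac43(1+s)$ on $[0,1]$. That inequality holds at both endpoints, and hence throughout by convexity. As $4\alpha_2<1/2$, the quantity (4) is strictly less than $\pi a/2$.

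*Case 2: $V_2<u$.* This requires $K\ge3$. Selection errs with certainty, and $T=\min(u,V_3)$. Given $V_3$ and the event $V_2<u$, the pair $(V_1/T,V_2/T)$ is distributed as the ordered values of two independent uniform variables $a,b$. The true model has preliminary weight zero. So the loss is the symmetric function
$$1+(1-r-\eta)^2+(r-\eta)^2=2-2r(1-r)-2\eta+2\eta^2 .$$
The ratio $\min(a,b)/\max(a,b)$ is uniform on $(0,1)$, and therefore
$$E\,r(1-r)=\int_0^1\frac{x^2\,dx}{(1+x^2)^2}=\frac\pi8-\frac14 .$$
Also $E\eta=\sqrt2\,\alpha_1^2$ and $E\eta^2=2\alpha_2^2$. The conditional expected loss is
$$\frac52-\frac\pi4-2\sqrt2\,\alpha_1^2+4\alpha_2^2<1.71461-0.20073+0.05640=1.57028<\frac\pi2 .$$

In both cases the conditional expected loss is strictly less than $\pi/2$ times the conditional error probability. This proves (3). Averaging over $(Z_0,Z_k,\xi_k)$ gives the theorem. The inequality is strict unless $U_k=0$ almost surely, and in that case $R_k(\hat k_c)=0$. ∎

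**Proof of Theorem 1.** Let $\mu=P_0(dz_0)\prod_{j=1}^KQ(dz_j\mid z_0)$. Model $k$ has density $L_k$ with respect to $\mu$, so $W$ is the posterior distribution under the uniform prior. Hence $W$ minimizes $\sum_kR_k$ among mixing rules, and $\hat k_{ML}$ minimizes it among selection rules. By symmetry, the risks of these two rules do not depend on $k$.

With $\Lambda=\sum_jL_j$, the Bayes risks are
$$KR_k(W)=G_K:=E_\mu\Big(\Lambda-\frac{\sum_jL_j^2}{\Lambda}\Big),\qquad KR_k(\hat k_{ML})=2N_K:=2E_\mu\Big(\Lambda-\max_jL_j\Big). \tag{5}$$
Under $\mu$ and given $Z_0$, the $L_j$ are i.i.d. with mean 1. Thus $\mu(L_1L_2>0)>0$, and both $G_K$ and $N_K$ are positive.

Apply Theorem 3 with $c=-\ell$. For any selection rule $\hat k$,
$$R_1(W)\le\frac1K\sum_kR_k(\hat w)<\frac\pi4R_1(\hat k_{ML})\le\frac\pi4\max_kR_k(\hat k).$$
This proves the lower bound and the optimality of $\hat k_{ML}$. Finally, $\sum_jL_j^2\le\Lambda\max_jL_j$ gives $N_K\le G_K$, so the ratio $2N_K/G_K$ is at most 2. ∎

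**Proof of Theorem 2.** Write $\ell_k$ for the likelihood of model $k$ in one replication and $L_k$ for the product over $n$ replications. Let $H=E_\mu\sqrt{\ell_1\ell_2}>0$. Let $S_n$ be a sum of $n$ independent copies of $\log(\ell_1/\ell_2)$ under the probability measure $\sqrt{\ell_1\ell_2}\,d\mu/H$. By conditional independence, one summand has characteristic function
$$\chi(\omega)=\frac1H\,E\Big|\int\ell(Z_0,z)^{1/2+i\omega}\,Q(dz\mid Z_0)\Big|^2\in[0,1].$$
The non-lattice condition gives $\chi(\omega)<1$ for $\omega\ne0$.

We first treat $K=2$. From (5) and two standard Fourier transforms,
$$G_2=E_\mu\frac{2L_1L_2}{L_1+L_2}=H^nE\frac1{\cosh(S_n/2)}=H^n\int\frac{\chi(\omega)^n}{\cosh\pi\omega}\,d\omega,$$
$$N_2=E_\mu\min(L_1,L_2)=H^nEe^{-|S_n|/2}=\frac2\pi H^n\int\frac{\chi(\omega)^n}{1+4\omega^2}\,d\omega .$$

Let $\Delta(\omega)=(1-|\omega|)_+$ and $I_n=\int\chi^n\Delta$. Since $\chi$ is continuous and $\chi(0)=1$, we have $I_n^{1/n}\to1$. For fixed $0<\delta<A$, the maximum of $\chi$ over $\delta\le|\omega|\le A$ is less than 1. So the integral of $\chi^n$ over that set is $o(I_n)$.

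For the tails we use a classical device of Wiener. The Fourier transform $\hat\Delta$ is nonnegative, so for every real $x$,
$$\int\chi(\omega)^n\Delta(\omega-x)\,d\omega=E\big(e^{ixS_n}\hat\Delta(S_n)\big)\le E\hat\Delta(S_n)=I_n .$$
As $\chi\ge0$, the integral of $\chi^n$ over any interval of length 1 is at most $2I_n$.

Let $\kappa(\omega)$ be either $1/\cosh\pi\omega$ or $1/(1+4\omega^2)$. For an integer $A\ge1$, it follows that
$$\int_{|\omega|>A}\chi^n\kappa\le4I_n\sum_{j\ge A}\kappa(j).$$
Both $\kappa$ and $\Delta$ are continuous and equal to 1 at the origin. Letting $n\to\infty$, and then $\delta\to0$ and $A\to\infty$, we obtain $\int\chi^n\kappa\sim I_n$. Hence
$$G_2\sim H^nI_n,\qquad N_2\sim\frac2\pi H^nI_n . \tag{6}$$

Now let $K$ be arbitrary. Since $\Lambda-\max_jL_j\le\sum_{i<j}\min(L_i,L_j)$, we have $N_K\le\binom K2N_2$. Also $G_K=\binom K2E_\mu(2L_1L_2/\Lambda)$, and
$$\frac{2L_1L_2}{L_1+L_2}-\frac{2L_1L_2}{\Lambda}=\sum_{j\ge3}\frac{2L_1L_2L_j}{(L_1+L_2)\Lambda}\le2\sum_{j\ge3}\min(L_1,L_2,L_j).$$
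Bounding each minimum by the geometric mean gives
$$G_K\ge\binom K2\big(G_2-2KH_3^n\big),\qquad H_3=E\Big(\int\ell^{1/3}dQ\Big)^3 .$$
By Lyapunov's inequality, $H_3\le E(\int\ell^{1/2}dQ)^2=H$. Equality would make $\ell(Z_0,\cdot)$ almost surely constant, which the non-lattice condition excludes.

Take $0<\gamma<\log(H/H_3)$. Then $e^{\gamma n}H_3^n=o(H^nI_n)$. By (6), $2N_K/G_K\le4/\pi+o(1)$ uniformly over $K\le e^{\gamma n}$. Theorem 1 supplies the matching lower bound. ∎

**Proof of Corollaries 1 and 2.** For Corollary 1, let $Z_0$ be the channel output, $Z_k$ the $k$th codeword and $Q$ the input distribution. Conditions 1 and 2 hold, with $\ell$ the transition density divided by the output density. The likelihood decoder has error probability $E(1-\sum_jW_j^2)=G_K/K$, and the maximum likelihood decoder has error probability $N_K/K$. Theorem 1 says that $G_K<(\pi/2)N_K$. Sharpness follows from Theorem 2, applied to $n$ uses of a Gaussian channel with i.i.d. Gaussian inputs.

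For Corollary 2, we may assume $EL_1=1$. Take $Z_0$ constant, $Q$ the distribution of $L_1$, and $\ell(z_0,z)=z$. The claim is again $G_K\le(\pi/2)N_K$. Theorem 2 with lognormal $L_1$ gives sharpness. ∎

**Proof of Proposition 1.** Put
$$S(t)=\int\min(p_1,tp_2),\qquad M(t)=\int\frac{tp_1p_2}{p_1+tp_2}.$$
The minimum of $R_1+tR_2$ over selection rules is $2S(t)$. Its minimum over mixing rules is $2M(t)$, attained by $W^t$.

For $a,b>0$,
$$\int_0^\infty\min(a,tb)\,t^{-3/2}dt=4\sqrt{ab},\qquad\int_0^\infty\frac{tab}{a+tb}\,t^{-3/2}dt=\pi\sqrt{ab}.$$
These are the integrals behind the constants 4 and $\pi$ in Hilbert-type inequalities (Hardy, Littlewood and Pólya (1952), Chapter 9). Since $\int\sqrt{p_1p_2}\le1$, Fubini's theorem gives
$$\int_0^\infty\Big(S(t)-\frac4\pi M(t)\Big)t^{-3/2}dt=0 .$$
As $t\to0$, both $S(t)/t$ and $M(t)/t$ tend to $\int_{\{p_1>0\}}p_2>0$. The integrand is therefore negative for small $t$, and so it is positive for some $t$. For that $t$ and any selection rule,
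$$\max_k\frac{R_k(\hat k)}{R_k(W^t)}\ge\frac{R_1(\hat k)+tR_2(\hat k)}{R_1(W^t)+tR_2(W^t)}\ge\frac{S(t)}{M(t)}>\frac4\pi .\qquad∎$$

**Proof of Proposition 2.** Let $s=\log(tp_2/p_1)$. Then
$$\min(p_1,tp_2)=\sqrt{tp_1p_2}\,e^{-|s|/2},\qquad\frac{tp_1p_2}{p_1+tp_2}=\frac{\sqrt{tp_1p_2}}{2\cosh(s/2)} .$$
Under the density proportional to $\sqrt{p_1p_2}$, the variable $s$ is $N(\log t,\beta^2)$. Consequently $S(t)/M(t)=1+Ee^{-D}$, where $D$ has density proportional to
$$\frac{e^{-x^2/(2\beta^2)}\cosh(x\beta^{-2}\log t)}{\cosh(x/2)},\qquad x>0 .$$

For $t=1$ this family has a strictly increasing likelihood ratio as $\beta$ increases. So $\rho(\beta)=S(1)/M(1)$ is strictly decreasing. As $\beta\to0$, $D\to0$ in probability and $\rho\to2$. As $\beta\to\infty$, dominated convergence gives
$$\rho(\beta)\to\frac{\int_0^\infty e^{-x/2}dx}{\int_0^\infty\{2\cosh(x/2)\}^{-1}dx}=\frac4\pi .$$

For fixed $\beta$, the factor $\cosh(x\beta^{-2}\log t)$ is nondecreasing in $x$, so $D$ is stochastically smallest at $t=1$. Thus $S(t)\le\rho(\beta)M(t)$ for all $t>0$. For any mixing rule $w$, the nonnegative numbers $x_k=\rho(\beta)R_k(w)$ therefore satisfy $x_1+tx_2\ge2S(t)$ for all $t>0$. The risk pairs of randomized selection rules form a compact convex set containing $(0,2)$ and $(2,0)$. By the separating hyperplane theorem, one of these pairs is coordinatewise at most $(x_1,x_2)$. ∎
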